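# Optimal Rates for Nearly Linear Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Anderson acceleration has been analysed on operators $F=G+\xi$, where $G$ is a symmetric matrix and $\xi$ is $\alpha$-Lipschitz. We ask how fast any method can converge on such operators. We show that the optimal linear rate is exactly $e^{-g(1)}$, where $g$ is the Green function of the $\alpha$-neighbourhood of the admissible spectrum of $G$. Nonlinear perturbations therefore cost no more than linear ones. The result extends to nonsymmetric $G$ through pseudospectra. Gradient steps behave differently. At condition number $\kappa$, their optimal rate is $1-(\sqrt2+o(1))/\sqrt\kappa$ throughout the range $1/\kappa\ll\alpha\ll1$. The corresponding constant is $2$ for quadratics and $1$ for general smooth strongly convex functions.

**Key words.** fixed point iterations, oracle complexity, Faber polynomials, pseudospectra

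**AMS subject classifications.** 65H10, 90C25, 68Q25, 30C85

## 1. Introduction.

We want to solve $x_*=F(x_*)$ for an operator $F:\mathbb R^n\to\mathbb R^n$ that can only be evaluated. Two cases are well understood. If $F$ is affine, with a symmetric linear part whose spectrum lies in $[0,\rho]$, the best rate per evaluation is the Chebyshev rate [5, 14]. If $F$ is only known to be a $\rho$-contraction, the best rate is $\rho$ [15].

Barré, Taylor and d'Aspremont [2] study an intermediate class, made of Lipschitz perturbations of symmetric linear maps. They bound the rate of one extrapolation method and compare it with these two extremes. The proper benchmark would be the optimal rate on the intermediate class itself, which is the subject of this paper.

### 1.1. Preliminaries.

**Notations.** Norms are Euclidean or operator norms. We write $x_+=\max(x,0)$ and $\mu=1-\rho$. The symbol $\asymp$ means equality up to absolute constant factors. For an infinite compact set $K\subset\mathbb C$, let

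$$g_K(z)=\sup_q\frac1{\deg q}\log\frac{|q(z)|}{\max_K|q|},\tag{1.1}$$

where $q$ ranges over nonconstant polynomials. For the sets used here, this is the Green function of the unbounded component of $\mathbb C\setminus K$ with pole at infinity, extended by zero [18].

A *method* is deterministic. It receives $x_0$, evaluates $F$ at $N$ adaptively chosen points and returns $x_N$. For a class $\mathcal C$, let $E_N(\mathcal C)$ be the infimum of the constants $E$ for which some method guarantees $\|x_N-x_*\|\le E\|x_0-x_*\|$ for all dimensions, all $F\in\mathcal C$ and all $x_0$. Restarting gives $E_{N+M}\le E_NE_M$. The *optimal rate* is therefore well defined by

$$R(\mathcal C)=\lim_N E_N(\mathcal C)^{1/N}=\inf_N E_N(\mathcal C)^{1/N}.\tag{1.2}$$

**Assumption 1.1** ([2]). *The operator $F$ is a $\rho$-contraction, and $F=G+\xi$ with $0\preceq G\preceq\rho I$ and $\xi$ $\alpha$-Lipschitz.*

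The following definition isolates the decomposition and drops the symmetry.

**Definition 1.2.** *Let $\Sigma\subset\mathbb C$ be compact, nonempty and symmetric about the real axis. Let $\alpha>0$ and $K=\{z:\operatorname{dist}(z,\Sigma)\le\alpha\}$, and assume $1\notin K$. The class $\mathcal F(\Sigma,\alpha)$ consists of the operators $G+\xi$, where $\xi$ is $\alpha$-Lipschitz and $G$ is a real matrix whose $\alpha$-pseudospectrum lies in $K$, that is,*

$$\|(z-G)^{-1}\|<1/\alpha\quad\text{for all }z\notin K.$$

*For real $\Sigma$, the subclass $\mathcal S(\Sigma,\alpha)$ requires $G$ to be symmetric with spectrum in $\Sigma$.*

The resolvent condition holds if $G$ is normal with spectrum in $\Sigma$, or if its numerical range lies in $\Sigma$. It makes $(I-G)^{-1}\xi$ a contraction, so $x_*$ exists and is unique. Methods know $\Sigma$ and $\alpha$, but cannot evaluate $G$ or $\xi$ separately.

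**Remark 1.3.** The class of Assumption 1.1 contains $\mathcal S([0,\rho-\alpha],\alpha)$ when $\alpha\le\rho$. It is contained in $\mathcal S([0,\rho],\alpha)$ when $\alpha<\mu$.

We will use the following scheme, which extrapolates after every evaluation.

---

**Algorithm 1.1** Polynomial iteration

**Input:** $x_0$, $F$, and real polynomials $p_0=1,p_1,\dots,p_N$ with $\deg p_t=t$ and $p_N(1)\ne0$.

Write $zp_t=\sum_{s\le t+1}h_{s,t}p_s$ and $\pi_t=p_t(1)$, and set $y_0=x_0$.

**for** $t=0,\dots,N-1$ **do**

- $d_t=\pi_tF(y_t/\pi_t)$ if $\pi_t\neq0$, and $d_t=F(x_0+y_t)-F(x_0)$ otherwise
- $y_{t+1}=\big(d_t-\sum_{s\le t}h_{s,t}y_s\big)/h_{t+1,t}$

**end for**

**Output:** $x_N=y_N/\pi_N$.

---

Since $\sum_sh_{s,t}\pi_s=\pi_t$, the scaled errors $v_t=y_t-\pi_tx_*$ satisfy

$$\sum_{s\le t+1}h_{s,t}v_s=Gv_t+e_t,\qquad\|e_t\|\le\alpha\|v_t\|.\tag{1.3}$$

### 1.2. Related work.

Building on [20], the paper [2] bounds the residual reduction in a cycle of depth $k$ by $\tilde\rho(C)+3C\alpha k$. Here $\tilde\rho(C)$ is the value of a Chebyshev problem whose coefficients have $\ell_1$ norm at most $C$. The mean value theorem gives $\tilde\rho(C)\ge1-Ck\mu$, so this guarantee is void once $\alpha\ge\mu/3$. Later work on Anderson acceleration includes local rates with capped weights [11], global convergence thresholds and divergence examples [17], and minimax bounds for resolvents [9].

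For linear systems, the link between optimal rates and Green functions is classical [5, 7]. Beckermann [3] bounded Faber polynomials of a matrix through its numerical range. Linear perturbations are treated with pseudospectra in [21]. For nonlinear maps, [1, 8] obtain local rates from the spectrum of the Jacobian at $x_*$. Our bounds are global and need no differentiability. They combine these polynomial tools with the small gain idea of robust control, whose use for iterative methods goes back at least to [12, 22].

On smooth strongly convex functions, the optimal rate $1-1/\sqrt\kappa$ is attained by the triple momentum method [23], with a matching lower bound by Drori and Taylor [6]. The constant $\sqrt2$ also appears in [24], as the asymptotic rate of a particular method on each fixed $C^2$ function. That rate is not uniform over the class, and is a different quantity from (1.2).

### 1.3. Contributions.

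(i) We prove that $R(\mathcal F(\Sigma,\alpha))=e^{-g_K(1)}$ for every $\Sigma$. The operator need not be contractive, and $K$ need not be connected.

(ii) For convex $\Sigma$ containing the numerical range of $G$, we show that the Faber iteration is optimal up to a factor independent of $N$.

(iii) For gradient steps with $1/\kappa\ll\alpha\ll1$, we identify the constant $\sqrt2$, using a three-step method and a lower bound valid for all deterministic methods. For $1/\kappa\ll\alpha\ll\kappa^{-1/4}$, the result holds under Assumption 1.1 exactly as stated.

## 2. Optimal Rate on Nearly Linear Operators.

**Theorem 2.1.** *In the setting of Definition 1.2, $R(\mathcal F(\Sigma,\alpha))=e^{-g_K(1)}$. For real $\Sigma$, the rate $R(\mathcal S(\Sigma,\alpha))$ has the same value.*

### 2.1. Lower Bound on Linear Problems.

This half of the theorem uses standard arguments. We begin with a resisting oracle, as in [4, 6].

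**Lemma 2.2.** *Let $\mathcal C$ be invariant under conjugation by affine isometries. Let $\hat F\in\mathcal C$ act on $Y\oplus D$ by $\hat F(y,d)=(F_Y(y),F_Dd)$, with $F_D$ linear and $\dim D>2N$, and let $(y_*,0)$ be its fixed point. Suppose that affine subspaces $\{y_0\}=V_0\subset\dots\subset V_N\subset Y$ satisfy $F_Y(V_t)\subset V_{t+1}$. Then*

$$E_N(\mathcal C)\ge\operatorname{dist}(y_*,V_N)/\|y_0-y_*\|.$$

*Proof.* While the method runs, we build an affine isometry $\iota$ from $Y\oplus D$ onto $\mathbb R^n$, starting from $\iota(y_0,0)=x_0$. After $t$ queries, $\iota$ is defined on an affine subspace $S\subset V_t\oplus D$ of dimension at most $2t$.

If the next query $x$ lies outside $\iota(S)$, we enlarge $S$ by a direction of $D$ orthogonal to it, and extend $\iota$ so that its range contains $x$. We then extend $\iota$ to $\hat F(\iota^{-1}x)$ if necessary, and answer with the image of this point. The output is treated as a last query, so it lies in $\iota(V_N\oplus D)$. After completing $\iota$, all answers agree with $\iota\hat F\iota^{-1}\in\mathcal C$. ∎

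*Proof of the lower bound in Theorem 2.1.* Let $z_0,\dots,z_N$ be Fekete points of $K$, and choose $\lambda_i\in\Sigma$ with $|z_i-\lambda_i|\le\alpha$. On $Y=\mathbb C^{N+1}$, viewed as a real space, put $F_Y=\operatorname{diag}(z_i)$ and $G=\operatorname{diag}(\lambda_i)$. On $D=\mathbb C^{N+1}$, let both act as $\lambda_0$. Then $G$ is normal, and it is symmetric when $\Sigma$ is real.

Let $V_t$ consist of the vectors $(p(z_i))_i$ with $p$ real, $\deg p\le t$ and $p(1)=1$. The Lagrange polynomials of Fekete points are bounded by $1$ on $K$. Hence (1.1) gives $e^{-Ng_K(1)}\le\max_K|p|\le\sum_i|p(z_i)|$ on $V_N$. Lemma 2.2 yields $E_N\ge e^{-Ng_K(1)}/(N+1)$. ∎

### 2.2. Polynomial Iterations on Nonlinear Problems.

In Algorithm 1.1, the intermediate polynomials are irrelevant when $F$ is affine. For nonlinear $F$ they determine how the errors $e_t$ propagate. We take them orthonormal on a curve around $K$.

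*Proof of the upper bound in Theorem 2.1.* Since $R\le1$, we may assume $g_K(1)>0$. Fix $r$ with $e^{-g_K(1)}<r<1$. By (1.1), there are a polynomial $q$ of some degree $m$ and a number $\theta\in(0,1)$ such that

$$\max_K|q|<\theta^m,\qquad|q(1)|>r^{-m}.$$

Replacing $q$ by $q(z)\overline{q(\bar z)}$, we take $q$ real. After a small change of scale and of $\theta$, the curves $\Gamma=\{|q|=1\}$ and $\Gamma'=\{|q|=\theta^m\}$ contain no critical point of $q$.

Let $(p_t)$ be the orthonormal polynomials of the probability measure $d\omega=q'\,dz/(2\pi i\,mq)$ on $\Gamma$. They are real by symmetry. If $\deg p<jm$, the rational function $pq'q^{-j-1}$ is $O(z^{-2})$ at infinity, so $\int p\,\bar q^{\,j}d\omega=0$. Therefore $p_{jm}=\pm q^j$.

We need two estimates that are uniform in $G$. First, $\log\|(z-G)^{-1}\|+\frac1m\log|q(z)|$ is subharmonic and bounded above outside $\Gamma'$. On $\Gamma'$ it is at most $\log(\theta/\alpha)$. Hence

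$$\|(z-G)^{-1}\|\le\theta/\alpha\quad\text{on }\Gamma.\tag{2.1}$$

Second, Cauchy's formula on $\Gamma$ and Bessel's inequality show that $\sum_t|p_t|^2$ is bounded on $\Gamma'$. Cauchy's formula on $\Gamma'$ then gives

$$\|p_t(G)\|\le\epsilon_t:=\frac1{2\pi\alpha}\int_{\Gamma'}|p_t||dz|,\qquad\sum_t\epsilon_t^2<\infty.$$

Now write $p_t(z)I=p_t(G)+Q_t(z)(z-G)$, where $Q_t$ is a matrix polynomial of degree less than $t$. Apply the linear map $\sum_sM_sp_s\mapsto\sum_sM_sv_s$ to this identity. By (1.3), this map sends $M(z-G)p_s$ to $Me_s$. For $t\le N$ we obtain

$$v_t=p_t(G)v_0+\int\big(p_t(z)-p_t(G)\big)u(z)\,d\omega,\qquad u(z)=(z-G)^{-1}\sum_{s<N}\overline{p_s(z)}\,e_s.\tag{2.2}$$

Put $S_{a,b}=(\sum_{t=a}^b\|v_t\|^2)^{1/2}$. By (2.1), $\|u\|_{L^2(\omega)}\le\theta S_{0,N-1}$. Choose $T\ge1$ so that $\tau=(\sum_{t\ge T}\epsilon_t^2)^{1/2}$ satisfies $(1+\tau)\theta<1$. Bessel's inequality in (2.2) gives

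$$S_{T,N}\le\tau\|v_0\|+(1+\tau)\theta\,(S_{0,T-1}+S_{T,N}).$$

Taking $N=t$ in (2.2) also gives $\|v_t\|\le\epsilon_t\|v_0\|+(1+\epsilon_t)S_{0,t-1}$, which controls $S_{0,T-1}$. Thus $\|v_N\|\le C\|v_0\|$, with $C$ independent of $N$, $n$ and $F$. For $N=jm$ we have $|\pi_N|>r^{-N}$, so $E_N\le Cr^N$. ∎

## 3. Faber Iteration on Convex Sets.

For convex $\Sigma$, a single method attains the optimal rate with a bounded prefactor. Let $\psi(w)=c/w+c_0+c_1w+\cdots$, with $c>0$, map the unit disc conformally onto the exterior of $K$. Put $a(w)=-w\psi'(w)$. The Faber polynomials $\Phi_t$ are defined by

$$\frac{a(w)}{\psi(w)-z}=\sum_{t\ge0}\Phi_t(z)w^t.$$

They are real and satisfy $z\Phi_t=c\Phi_{t+1}+\sum_{j\le t}c_j\Phi_{t-j}+tc_t$.

We use two classical facts. Since $\partial K$ is $C^{1,1}$, the derivative $\psi'$ extends continuously and without zeros to the unit circle [16, Theorem 3.5]. Since $K$ is convex, $|\Phi_t(\psi(w))-w^{-t}|\le1$ for $0<|w|\le1$ [10].

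### 3.1. Convergence Bounds.

The next result is a nonlinear counterpart of the bound in [3].

**Theorem 3.1.** *Let $\Sigma$ be convex, $r=e^{-g_K(1)}$ and $M=\max_{|w|=1}|\psi'(w)|$. Let $F=G+\xi$, where the numerical range of $G$ lies in $\Sigma$ and $\xi$ is $\alpha$-Lipschitz. For every $N\ge1$, Algorithm 1.1 with $p_t=\Phi_t$ satisfies*

$$\|x_N-x_*\|\le\sqrt{2+3M/\alpha}\;\frac{r^N}{1-r^N}\,\|x_0-x_*\|.$$

*No method guarantees a factor below $r^N$ on these operators.*

*Proof.* The last claim follows from (1.2) and the normal matrices of Section 2.1. Since $|\psi^{-1}(1)|=r$, we have $|\pi_N|\ge r^{-N}-1$. It remains to bound $v_N$.

Continue (1.3) with $e_t=0$ for $t\ge N$, and put $V=\sum v_tw^t$ and $E=\sum e_tw^t$. The recurrence reads $(\psi-G)V=av_0+E$. Hence $V$ and $U=a(\psi-G)^{-1}$ are holomorphic in the disc and continuous on its closure, with $U(0)=I$.

On the circle, $\nu=a/|a|$ is the outer normal of $K$ at $\psi(w)$. By convexity,

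$$T:=\bar\nu(\psi-G)=\alpha I+Q,\qquad Q+Q^*\succeq0,\qquad UT=|a|I.$$

Put $B=QV-|a|v_0$, so that $\bar\nu E=\alpha V+B$. With integrals denoting averages over the circle, Parseval's identity gives

$$\alpha^2\|v_N\|^2\le\int\big(\alpha^2\|V\|^2-\|E\|^2\big)\le\int\big(2\alpha|a|\operatorname{Re}\langle V,v_0\rangle-\|B\|^2\big).$$

Now $|a|V=UTV=\alpha UV+UB+|a|Uv_0$, and $\int UV=v_0$ by the mean value property. Substituting and completing the square in $B$ gives

$$\alpha^2\|v_N\|^2\le2\alpha^2\|v_0\|^2+\int\big(\alpha^2\|U^*v_0\|^2+2\alpha|a|\operatorname{Re}\langle Uv_0,v_0\rangle\big).$$

Finally,

$$\alpha\|U^*v_0\|^2\le\operatorname{Re}\langle T^*U^*v_0,U^*v_0\rangle=|a|\operatorname{Re}\langle Uv_0,v_0\rangle.$$

In particular $\operatorname{Re}\langle Uv_0,v_0\rangle$ is nonnegative, and its average is $\|v_0\|^2$. Hence $\alpha^2\|v_N\|^2\le(2\alpha^2+3\alpha M)\|v_0\|^2$. ∎

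### 3.2. Behaviour for Symmetric Matrices.

When $\Sigma$ is an interval with right endpoint $\rho-\alpha$, the set $K$ is a stadium. Let $2l$ be its total length. It lies in the concentric ellipse with semi-axes $l$ and $\sqrt{l\alpha}$. Indeed, the Cauchy–Schwarz inequality compares their support functions:

$$\big((l-\alpha)|\cos\vartheta|+\alpha\big)^2\le l^2\cos^2\vartheta+l\alpha\sin^2\vartheta.$$

The Green function of this ellipse gives

$$g_K(1)\ge\log\frac{l+\mu+\sqrt{l\alpha+2l\mu+\mu^2}}{l+\sqrt{l\alpha}}.\tag{3.1}$$

**Corollary 3.2.** *For $1/2\le\rho<1$ and $0<\alpha\le\rho$,*

$$-\log R\big(\mathcal S([0,\rho-\alpha],\alpha)\big)\asymp\frac{\mu}{\sqrt{\mu+\alpha}}.$$

*Proof.* The lower estimate is (3.1). Since $K\supset[0,\rho]$, we have $g_K(z)\le C\sqrt{|z-\rho|}$, which settles the case $\alpha\le\mu$. For $\alpha>\mu$, consider the circles of radii $\alpha$ and $2\alpha$ about $\rho-\alpha$. The subharmonic function $g_K$ vanishes on the first and is at most $C\sqrt{3\alpha}$ on the second. Hence $g_K(1)\le C\sqrt{3\alpha}\log_2(1+\mu/\alpha)$. ∎

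On this class, a speed-up of order $\alpha^{-1/2}$ thus remains possible in the range $\alpha\ge\mu/3$, where the bound of [2] is void.

## 4. Optimal Rate on Gradient Steps.

We normalize the smoothness constant to $1$, so that $\kappa=1/\mu$. For $0\le\alpha\le\rho/2$, let $\mathcal Q(\mu,\alpha)$ consist of the operators $I-\nabla f$ with

$$f(x)=\tfrac12\langle Hx,x\rangle+\phi(x),\qquad\mu I\preceq H\preceq(1-2\alpha)I,$$

where $\phi$ is convex and $\nabla\phi$ is $2\alpha$-Lipschitz. Taking $G=(1-\alpha)I-H$ shows that these are the gradient steps in $\mathcal S([\alpha,\rho-\alpha],\alpha)$. The class grows with $\alpha$, since the top of the spectrum of $H$ can be moved into $\phi$. Let $\mathcal Q^+(\mu,\alpha)\supset\mathcal Q(\mu,\alpha)$ be the class of all gradient steps satisfying Assumption 1.1.

The two ends of the scale are known. For $\alpha=0$ we have quadratics, and $R=(1-\sqrt\mu)/(1+\sqrt\mu)$. For $\alpha=\rho/2$ we have all $1$-smooth $\mu$-strongly convex functions, and $R=1-\sqrt\mu$ [6, 23].

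**Theorem 4.1.** *Let $\mu\to0$, with $\alpha>0$ depending on $\mu$.*

*(i) If $\alpha/\mu\to0$, then $R(\mathcal Q(\mu,\alpha))=1-(2+o(1))\sqrt\mu$.*

*(ii) If $\alpha/\mu\to\infty$ and $\alpha\to0$, then $R(\mathcal Q(\mu,\alpha))=1-(\sqrt2+o(1))\sqrt\mu$.*

*(iii) If $\alpha/\mu\to\infty$ and $\alpha^4/\mu\to0$, then $R(\mathcal Q^+(\mu,\alpha))=1-(\sqrt2+o(1))\sqrt\mu$.*

*Proof.* Part (i) follows from the quadratic case, Theorem 2.1, and (3.1) with $l=\rho/2$. Parts (ii) and (iii) follow from Propositions 4.2 and 4.4 below. ∎

Every affine member of $\mathcal Q(\mu,\alpha)$ belongs to $\mathcal Q(\mu,0)$. In contrast with Theorem 2.1, the loss in (ii) is thus entirely due to nonlinearity.

### 4.1. A Three-Step Method.

Fix $\epsilon\in(0,1/4)$ and put $A=1/(4-12\epsilon)$. For $r\in(0,1)$, define

$$D(w)=1-\epsilon+\frac{\epsilon^2w}{1-(1-\epsilon)w},\qquad Z(w)=A\,\frac{1-w}{w}\,D(w),$$

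$$\Pi(w)=1-rw,\qquad Y=\Pi Z.$$

Choose $r$ so that $Y(r)=\mu$. Since $Y(r)\sim2A(1-r)^2$ as $r\to1$, we can do so with $1-r\sim\sqrt{2(1-3\epsilon)\mu}$ as $\mu\to0$. The iterates are defined by the formal identity

$$\big(\mu-Y(w)\big)\sum_{t\ge0}(x_t-x_0)(w/r)^t=\sum_{t\ge0}\nabla f(x_t)(w/r)^t.\tag{4.1}$$

Clearing denominators gives an explicit recurrence of order three, with constant coefficients and one gradient per step.

The heavy ball method corresponds to $D=1$ and $\Pi=1-w$. Replacing $1-w$ by $1-rw$ nearly doubles $Y(r)$, which is where the factor $\sqrt2$ comes from. The filter $D$ adds damping at low frequencies, at a cost that vanishes with $\epsilon$.

**Proposition 4.2.** *There are $c,C>0$, depending only on $\epsilon$, such that for $0<\mu,\alpha\le c$, method (4.1) gives*

$$R(\mathcal Q(\mu,\alpha))\le r,\qquad R(\mathcal Q^+(\mu,\alpha))\le r+C\alpha^2.$$

*Proof.* See Appendix A. ∎

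### 4.2. Construction of a Lower Bound.

The hard functions of [6] are far from quadratic. We place a function of this type on a sparse set of heavy coordinates, where it adds little curvature. These coordinates are joined by long quadratic paths, which act as delays, much as in [19].

To keep the sum convex, we must subtract the long-range part of the energy of each path. This couples consecutive heavy coordinates directly, and would let a method skip the paths. Property (b) of the next lemma cancels this coupling exactly.

**Lemma 4.3.** *Let $q\in[1/2,1)$, $b=1-q^2$ and $\gamma=b^2/2$. There is a constant $C_q$ such that, for every $k\ge2$, some function $W:\mathbb R^k\to\mathbb R$ has the following properties.*

*(a) $W+\frac{b\gamma}2\|\cdot\|^2$ is convex, and $\nabla W$ is $C_q$-Lipschitz.*

*(b) If $j\ge2$ and $X_j=\dots=X_k=0$, then $\partial_jW(X)=-X_{j-1}$.*

*(c) At $X^*=(q,q^2,\dots,q^k)$, we have $\nabla W(X^*)=-\gamma X^*$.*

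*Proof.* See Appendix B. ∎

**Proposition 4.4.** *For every $\epsilon>0$ there are $c,C>0$ such that, if $\mu\le c$ and $C\mu\le\alpha\le\rho/2$, then*

$$R(\mathcal Q(\mu,\alpha))\ge1-(\sqrt2+\epsilon)\sqrt\mu.$$

*Proof.* Fix $q$ as in Lemma 4.3, and set

$$C=\frac{2(C_q+\gamma)}{(1-q)q^4\gamma}.$$

By monotonicity we may take $\alpha=C\mu$. Put

$$A=\frac{1-\mu-2\alpha}4,\qquad m=\Big\lfloor q^2\sqrt{\gamma A/\mu}\Big\rfloor,\qquad M=(1-q)m.$$

For small $\mu$ we have $M\ge1$ and $A/m^2\le4\mu/(q^4\gamma)$.

*The function.* We work in dimension $d=(k-1)m+1$, and call the index $(j-1)m+1$ the $j$th node. Put $u_i=x_i/\sqrt M$ at nodes and $u_i=x_i$ elsewhere. Let $X_j$ be the value of $u$ at the $j$th node. Define $f=\frac\mu2\|x\|^2+Q+\phi$, where

$$Q(x)=\frac A2\Big[\sum_{i=2}^d(u_i-u_{i-1})^2-\frac1m\sum_{j=2}^k(X_j-X_{j-1})^2\Big],$$

$$\phi(x)=\frac Am\Big[W(X)+\frac12\sum_{j=1}^k\sigma_jX_j^2\Big].$$

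The numbers $\sigma_j\in[b\gamma,\gamma]$ are chosen below. The Cauchy–Schwarz inequality on each path gives $Q\ge0$, and clearly $Q\le2A\|x\|^2$. By (a), $\phi$ is convex, and its gradient has Lipschitz constant at most $A(C_q+\gamma)/(mM)\le2\alpha$. Hence $I-\nabla f\in\mathcal Q(\mu,\alpha)$.

*The minimizer.* Let $x_*$ minimize $\frac\mu2\|x\|^2+Q$ subject to $X=X^*$. Between nodes $j$ and $j+1$ it satisfies $(2A+\mu)u_i=A(u_{i-1}+u_{i+1})$. By the maximum principle, $0\le u_i\le q^j$ there.

Let $h_j$ be the vector whose profile $u$ is $1$ at node $j$, is $0$ at the other nodes, and is linear in between. Then $Q(h_j)=0$, so $h_j$ lies in the kernel of $Q$. By (c),

$$\langle\nabla f(x_*),h_j\rangle=\mu\langle x_*,h_j\rangle+\frac Am(\sigma_j-\gamma)q^j.$$

We choose $\sigma_j$ to make this zero. Since

$$0\le\langle x_*,h_j\rangle\le(M+m)q^{j-1}\le mq^{j-2},$$

we get $\gamma\ge\sigma_j\ge\gamma-\mu m^2/(Aq^2)\ge b\gamma$, as required. The gradient at $x_*$ also vanishes off the nodes, so $\nabla f(x_*)=0$.

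*One coordinate per evaluation.* Suppose that $x$ is supported on the first $t$ coordinates, and let $i>t+1$. If $i$ is not a node, then $\partial_if(x)=0$. If $i$ is node $j$, then $\partial Q/\partial u_i=\frac AmX_{j-1}$, while $\partial\phi/\partial u_i=-\frac AmX_{j-1}$ by (b). Again $\partial_if(x)=0$.

We can now apply Lemma 2.2 with $y_0=0$, the coordinate subspaces and $N=d-1$, using $\frac\mu2\|\cdot\|^2$ on the extra space. It gives $E_{(k-1)m}\ge\sqrt M\,q^k/\|x_*\|$. The norm $\|x_*\|$ is bounded independently of $k$, so $R\ge q^{1/m}$. As $\mu\to0$,

$$1-R\le\frac{\log(1/q)}m=(1+o(1))\,\frac{\log(1/q)}{q^2(1-q^2)}\sqrt{8\mu}.$$

The last fraction tends to $1/2$ as $q\to1$. ∎

**Conclusion.** We determined the optimal rate for Lipschitz perturbations of linear maps, and its leading constant for gradient steps outside two crossover ranges. Some questions are not settled here. The separate contraction bound in Assumption 1.1 carries extra information, so for general operators Theorem 2.1 only brackets the rate of that class, through Remark 1.3. For gradient steps, we do not know the constant when $\alpha\asymp\mu$ or $\alpha\asymp1$. We also do not know whether the condition $\alpha\ll\mu^{1/4}$ in Theorem 4.1(iii) is necessary.

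## References.

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020.

[2] M. Barré, A. Taylor, and A. d'Aspremont, *Convergence of constrained Anderson acceleration*, arXiv:2010.15482.

[3] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math., 340 (2005).

[4] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[5] T. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998).

[6] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, 68 (2022).

[7] M. Eiermann, W. Niethammer, and R. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math., 47 (1985).

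[8] M. Gutknecht, W. Niethammer, and R. Varga, *k-step iterative methods for solving nonlinear systems of equations*, Numer. Math., 48 (1986).

[9] Z. Jia, Y. Shehu, and Y. Yao, *Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding*, arXiv:2607.24643.

[10] T. Kövari and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z., 99 (1967).

[11] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073.

[12] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016).

[13] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42 (1997).

[14] A. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

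[15] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.

[16] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[17] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, arXiv:2612.02735.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, ICML, 2017.

[20] D. Scieur, A. d'Aspremont, and F. Bach, *Regularized nonlinear acceleration*, NIPS, 2016.

[21] J. Sifuentes, M. Embree, and R. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013).

[22] V. Ugrinovskii, I. Petersen, and I. Shames, *A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions*, Automatica, 155 (2023).

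[23] B. Van Scoy, R. Freeman, and K. Lynch, *The fastest known globally convergent first-order method for minimizing strongly convex functions*, IEEE Control Syst. Lett., 2 (2018).

[24] B. Van Scoy and L. Lessard, *The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions*, IEEE Control Syst. Lett., 9 (2025).

## Appendix A. Proof of Proposition 4.2.

We use the weighted off-by-one inequality of [12] and the homotopy argument of [13].

**Step 1: frequency estimates.** We have $D(1)=D'(1)=1$, and $\operatorname{Re}D\ge1-2\epsilon$ on the closed disc. Hence $\operatorname{Re}Z(e^{i\vartheta})=A\vartheta^2/2+O(\vartheta^3)$ and $Z'(1)=-A$.

For $r=1$ and $|w|=1$ we have $Y=-A|1-w|^2D$. Since $D$ is a real Möbius map, this is real only at $w=\pm1$. Moreover $Y(-1)<-1$.

By continuity, there are $\vartheta_0,c_1>0$ such that, whenever $r,|w|\in[1-c_1,1]$,

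$$\operatorname{Re}Z\ge\tfrac A2(1-|w|)\qquad\text{if }|\arg w|\le\vartheta_0,\tag{A.1}$$

$$\min\{\operatorname{dist}(Y,[-1,0]),\ \operatorname{Re}\Pi,\ |r-w|\}\ge c_1\qquad\text{if }|\arg w|\ge\vartheta_0.\tag{A.2}$$

Take $\mu$ small enough that $r\ge1-c_1$, and take $4\alpha<c_1^2$. For $\lambda\in[0,1]$ put

$$\Theta_\lambda=\Pi\Big(1+\frac{2\alpha}{\lambda+Y}\Big)=\Pi+\frac{2\alpha}{\lambda/\Pi+Z}.$$

Let $\lambda>0$. On the unit circle, $\lambda+Y\ne0$ and $\operatorname{Re}\Theta_\lambda>0$. This follows from the second expression under (A.1), and from the first under (A.2). The number of zeros of $w(\lambda+Y)$ in the disc is therefore constant for $\lambda\in(0,1]$.

At $\lambda=0$, the only zero in the closed disc is the simple zero $w=1$. It moves outside as $\lambda$ increases, because $Y'(1)=-A(1-r)<0$. So for every $\lambda\in[0,1]$, the function $w(\lambda+Y)$ has no zero in the open disc. Since $\Theta_\lambda(0)=1$, Harnack's inequality gives

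$$\operatorname{Re}\Theta_\lambda(w)\ge\frac{1-|w|}{1+|w|},\qquad|w|<1.\tag{A.3}$$

This holds first for $\lambda>0$, and for $\lambda=0$ by continuity.

**Step 2: reduction to an a priori bound.** Translate so that $x_*=0$ and $f(0)=0$. Write $\nabla f(x)=Hx+u(x)$ with $u(0)=0$, taking $H=I-G$ in the class $\mathcal Q^+$. In both classes, the spectrum of $H-\mu I$ lies in $[0,1]$.

Fix $\varrho\in(0,1)$ and put $s=r/\varrho$. For a sequence $x$, with $x_{-1}=0$, write

$$\hat x(w)=\sum_{t\ge0}x_t(w/r)^t,\qquad\|x\|_s^2=\sum_{t\ge0}s^{-2t}\|x_t\|^2=\int\|\hat x\|^2,$$

where integrals are averages over $|w|=\varrho$. With $u_t=u(x_t)$, equation (4.1) becomes

$$w(H-\mu+Y)\hat x=-w\hat u-\hat e.\tag{A.4}$$

Here $\hat e=w(\mu-Y)(1-w/r)^{-1}x_0$. This function is holomorphic in the disc because $Y(r)=\mu$, so $\|e\|_s\le C\|x_0\|$. From now on, $C$ denotes constants independent of $f$ and of the dimension.

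It suffices to prove the following for arbitrary inputs $e$:

$$\text{if (A.4) holds and }\|x\|_s<\infty,\text{ then }\|x\|_s\le C\|e\|_s.\tag{A.5}$$

To see this, replace $u$ by $\sigma u$ with $\sigma\in[0,1]$, which preserves both classes. Call $\sigma$ good if every input of finite norm produces a solution of finite norm. Step 1 shows that $0$ is good.

Suppose $\sigma$ is good and $|\sigma'-\sigma|\le1/(2C)$. Up to time $N$, the solution for $\sigma'$ is the solution for $\sigma$ with the additional input $(\sigma'-\sigma)w\sum_{t<N}u_t(w/r)^t$. Since $\|u_t\|\le\|x_t\|$, (A.5) bounds the norm of the truncated solution by $C\|e\|_s$ plus half of itself. So $\sigma'$ is good.

Hence $1$ is good. The method then satisfies $\|x_t\|\le Cs^t\|x_0\|$, which gives $R\le s$.

**Step 3: the class $\mathcal Q$.** Subtract an affine function from $\phi$ so that $u=\nabla\phi$ and $\phi(0)=0$. Put

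$$d(x)=2\alpha x-u(x),\qquad P(x)=2\alpha\phi(x)-\tfrac12\|u(x)\|^2.$$

Smooth convex functions satisfy

$$\phi(y)\ge\phi(x)+\langle u(x),y-x\rangle+\tfrac1{4\alpha}\|u(x)-u(y)\|^2.$$

This rearranges to $\langle u(x),d(x)-d(y)\rangle\ge P(x)-P(y)$, and taking $x=0$ shows $P\ge0$. Use it with $y=0$ and $y=x_{t-1}$, with weights $1-r^2$ and $r^2$:

$$\langle u_t,d(x_t)-r^2d(x_{t-1})\rangle\ge P(x_t)-r^2P(x_{t-1}).$$

We sum with weights $s^{-2t}$. Since $s>r$, the right side has a nonnegative sum. By Parseval's identity, (A.4), and (A.3) in an eigenbasis of $H$,

$$0\le\int\operatorname{Re}\langle\hat u,\Pi(2\alpha\hat x-\hat u)\rangle\le-\frac{1-\varrho}{1+\varrho}\|u\|_s^2+C\|u\|_s\|e\|_s.$$

Thus $\|u\|_s\le C\|e\|_s$, and (A.4) gives (A.5). Letting $\varrho\to1$ proves the first claim.

**Step 4: the class $\mathcal Q^+$.** The function $f_0=f-\frac\mu2\|\cdot\|^2$ is convex and nonnegative, with $f_0(0)=0$. Hence

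$$\langle\nabla f_0(x_t),x_t-r^2x_{t-1}\rangle\ge f_0(x_t)-r^2f_0(x_{t-1}).$$

By (A.4), the generating function of $\nabla f_0(x_t)$ is $-Y\hat x-\hat e/w$. Summing as before gives

$$\int|\Pi|^2\operatorname{Re}Z\,\|\hat x\|^2\le C\|x\|_s\|e\|_s.$$

Next, the inequality $\|u_t-u_{t-1}\|\le\alpha\|x_t-x_{t-1}\|$ and (A.4) give

$$\int|r-w|^2\big(\operatorname{dist}(Y,[-1,0])^2-\alpha^2\big)\|\hat x\|^2\le C\|x\|_s\|e\|_s.$$

So (A.5) holds if, for some $\tau>0$, the function

$$\Omega=|\Pi|^2\operatorname{Re}Z+\tau|r-w|^2\big(\operatorname{dist}(Y,[-1,0])^2-\alpha^2\big)$$

is positive on $|w|=\varrho$. By (A.2), a large $\tau$ depending only on $\epsilon$ ensures this where $|\arg w|\ge\vartheta_0$. Elsewhere, (A.1) and the inequality $|r-w|\le|\Pi|$ give

$$\Omega\ge|\Pi|^2\big(\tfrac A2(1-\varrho)-\tau\alpha^2\big).$$

We take $\varrho=1-4\tau\alpha^2/A$, which is at least $\max(1/2,1-c_1)$ for small $\alpha$. Then $R\le r/\varrho\le r+8\tau\alpha^2/A$. ∎

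## Appendix B. Proof of Lemma 4.3.

Put $b'=b-\gamma>0$ and $\eta=b\gamma/18$. For $\beta\in\mathbb R^k$, with the convention $\beta_{k+1}=0$, define

$$L_j(\beta)=\tfrac12b'q^{2j}-bq^j\beta_j-\gamma\sum_{i<j}q^i\beta_i,\qquad1\le j\le k+1.$$

These affine functions satisfy

$$L_{j+1}-L_j=q^j\big(b'\beta_j-qb\beta_{j+1}-\tfrac12bb'q^j\big).\tag{B.1}$$

Let $\Xi(y,x)=\frac1{2\eta}\big[(\eta y-x)_+^2-(\eta y)_+^2\big]$ and $y_j=X_{j-1}-2\beta_j$. We set $W(X)=\min_\beta J(X,\beta)$, where

$$J(X,\beta)=\max_jL_j(\beta)+\|\beta-X\|^2+\sum_{j=2}^k\Big[\Xi(y_j,X_j)+\tfrac12(X_j-X_{j-1})_+^2\Big].$$

The first two terms give a smoothed maximum in the spirit of [6]. The sum is the correction that produces (b).

*Proof of (a).* Adding $\frac\eta2y^2$ makes $\Xi$ convex. Also,

$$\frac\eta2\sum_jy_j^2\le9\eta\|X\|^2+4\eta\|\beta-X\|^2.$$

Since $4\eta<1$, the function $J+9\eta\|X\|^2$ is jointly convex, and strongly convex in $\beta$. Hence $W+9\eta\|\cdot\|^2$ is convex, and $9\eta=b\gamma/2$.

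The gradient of $J(\cdot,\beta)$ is Lipschitz, with a constant $C_q\ge b\gamma$ independent of $k$ and $\beta$. So $W-\frac{C_q}2\|\cdot\|^2$ is concave. It follows that $\nabla W$ exists, is $C_q$-Lipschitz, and equals $\nabla_XJ$ at the minimizing $\beta$.

This minimizer is characterized by weights $\theta_j\ge0$, which sum to $1$, are supported on the maximal $L_j$, and satisfy

$$\lambda_j:=q^j\Big(b\theta_j+\gamma\sum_{i>j}\theta_i\Big)=2(\beta_j-X_j)-2\,\partial_y\Xi(y_j,X_j),\qquad1\le j\le k.\tag{B.2}$$

The last term is absent for $j=1$.

*Proof of (b).* Suppose $X_{t+1}=\dots=X_k=0$, with $1\le t<k$. The derivative $\partial_y\Xi=(\eta y-x)_+-(\eta y)_+$ is at most $(-x)_+$, and it vanishes at $x=0$. So (B.2) gives

$$\beta_j\le\lambda_j/2+(X_j)_+\quad\text{for }j\le k,\qquad\beta_j=\lambda_j/2\quad\text{for }t<j\le k.$$

We claim that

$$0\le2\beta_{t+1}\le(X_t)_+.\tag{B.3}$$

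Let $i+1$ be the largest index of positive weight, and put $\theta=\theta_{i+1}$. If $i<t$, then $\beta_{t+1}=0$ and (B.3) holds. Otherwise $\beta_{i+1}\ge0$, $\lambda_i\le q^i(b-\theta b')$ and $L_{i+1}\ge L_i$. With (B.1), these give

$$b'(X_i)_+\ge qb\beta_{i+1}+\tfrac12\theta b'^2q^i>0.$$

This forces $i=t$. Then $2\beta_{t+1}=\theta bq^{t+1}$, and

$$b'X_t\ge\tfrac12\theta q^t(q^2b^2+b'^2)\ge\theta q^{t+1}bb'=2b'\beta_{t+1},$$

which proves (B.3). Differentiating $J$ and using (B.3), for either sign of $X_t$, we obtain

$$\partial_{t+1}W(X)=-2\beta_{t+1}-(X_t-2\beta_{t+1})_++(-X_t)_+=-X_t.$$

*Proof of (c).* Take $X=X^*$ and $\beta=(1+\gamma/2)X^*$. For $j\ge2$ we have $y_j<0<X_j<X_{j-1}$, so the correction vanishes near this point. Since $b'-q^2b=\gamma\ge bb'/2$, formula (B.1) shows that $L_{k+1}$ is maximal. Then (B.2) holds with $\theta_{k+1}=1$. Hence $\beta$ is the minimizer, and $\nabla W(X^*)=2(X^*-\beta)=-\gamma X^*$. ∎
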